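# SEPARABILITY IN OSBAND'S PRINCIPLE: A COUNTEREXAMPLE AND A SHARP BOUND FOR POOLED QUANTILES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Proposition 4.2 in Fissler and Ziegel (2016), in its original and its corrected form, gives conditions under which every strictly consistent score for a vector of $k$ elicitable components is a sum of scores for the components. We show that the assertion fails for every $k\ge3$, even on star domains: a score may need terms involving $r(k)=\lfloor(\sqrt{8k+1}-1)/2\rfloor$ components at once. We then consider quantiles of mixtures of marginals, relative to the positive continuous densities on a cube. For these functionals we find all consistent scores up to null sets, decide when all of them are separable, and prove that the largest possible order of interaction is exactly $r(k)$.

**1. Proposition 4.2.** Frongillo and Kash (2015) asked which vectors of elicitable functionals have non-separable scoring functions. Vectors of expectations do, by the Bregman construction. Fissler and Ziegel (2016, Proposition 4.2) give a richness condition, (V4) below, which is meant to force separability, and Fissler and Ziegel (2019, Section 1) extend their result from star domains to simply connected domains. This note examines how much of the conclusion is true.

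Let $\mathcal F$ be a convex class of distributions on $\mathsf O\subseteq\mathbb R^d$, let $T=(T_1,\dots,T_k)$ have elicitable components, and put $\mathsf A=T(\mathcal F)$. A bar denotes expectation. Scores $S\colon\mathsf A\times\mathsf O\to\mathbb R$ are jointly measurable and $\mathcal F$-integrable. A score is (strictly) consistent if $T(F)$ (uniquely) minimizes $\bar S(\cdot,F)$ for all $F\in\mathcal F$. Let $V=(V_m(x_m,y))_m$, where $\bar V_m(s,F)$ has the sign of $s-T_m(F)$. The following conditions imply the hypotheses of both versions of the proposition.

- (V1) For $x\in\operatorname{int}(\mathsf A)$, the origin is interior to $\{\bar V(x,F):F\in\mathcal F\}$.
- (V3), (S2) The functions $\bar V_m(\cdot,F)$ are $C^1$, and $\bar S(\cdot,F)$ is $C^2$ on $\operatorname{int}(\mathsf A)$.
- (V4) For $x\in\operatorname{int}(\mathsf A)$ and each $m$, there are two distributions in $T^{-1}(\{x\})$ whose derivatives $\bar V_l'(x_l,F)$ agree for $l\ne m$ and differ for $l=m$.
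- (F1) Each $\delta_y$ is a weak limit of members of $\mathcal F$ supported in a common compact set.
- (VS1) For almost all $(x,y)$, both $V(x,\cdot)$ and $S(x,\cdot)$ are continuous at $y$.
- $V$ is locally bounded, $\mathsf A$ is connected, and $\operatorname{int}(\mathsf A)$ is a star domain.

For strictly consistent $S$, Osband's principle gives $\nabla\bar S(x,F)=h(x)\bar V(x,F)$. Part (i) of the proposition asserts that $h$ is diagonal with $h_{mm}(x)=g_m(x_m)$. Part (ii) asserts that $S(x,y)=\sum_mS_m(x_m,y)$ almost everywhere.

Define the *order of interaction* of $S$ as the least $r$ such that
$$S(x,y)=\sum_{|I|\le r}S_I\big((x_m)_{m\in I},y\big)\quad\text{for almost all }(x,y)\in\mathsf A\times\mathsf O,$$
with arbitrary real functions $S_I$. We call $S$ *separable* if its order is at most one. Let $r(k)$ be the largest integer $r$ with $r(r+1)/2\le k$.

PROPOSITION 1. *For every $k\ge3$ there are a functional and a strictly consistent score which satisfy all the conditions above, and for which the order of interaction is $r(k)$.*

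So the proposition cannot be repaired by allowing interactions of any fixed order. Subsection 1.1 gives an explicit smooth counterexample for $k=3$. Section 2 characterizes the consistent scores for pooled quantiles. Section 3 shows that $r(k)$ is the sharp bound for them and proves Proposition 1.

1.1. *Counterexample.* Let $\mathcal F$ consist of all compactly supported distributions on $\mathsf O=\mathbb R^3$. Put $\kappa(s)=e^{-1/s}$ for $s>0$ and $\kappa(s)=0$ otherwise, and let $\rho(s,u)=\int_0^s\exp(u\kappa(-t))\,dt$. Then $\rho(s,u)=s$ for $s\ge0$, whereas $\rho(s,\mathbb R)=(-\infty,0)$ for $s<0$. Define
$$V_j(s,y)=\tanh(s-y_j)\quad(j=1,2),\qquad V_3(s,y)=\sum_{j=1}^2\tanh\big(\rho(s,y_3)-y_j\big).$$
Each $\bar V_m(\cdot,F)$ is smooth and strictly increasing, and has a zero $T_m(F)$. The score $L_m(s,y)=\int_0^sV_m(t,y)\,dt$ is strictly consistent for $T_m$. The essential feature is that $V_3=V_1+V_2$ for $s\ge0$.

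The open set
$$U=\{x_1\wedge x_2<x_3<x_1\vee x_2\}\cup\{x_3<0,\ x_1\wedge x_2<0\}$$
is a star domain with centre $(-1,-1,-1)$. Let $t=T(F)$. If $t_3\ge0$, then $\bar V_1(t_3,F)+\bar V_2(t_3,F)=0$. If $t_3<0$, then $\bar V_1(0,F)+\bar V_2(0,F)>0$. Hence $\mathsf A\subseteq U\cup\{(s,s,s):s\ge0\}$, which implies $\operatorname{int}(\mathsf A)\subseteq U$.

Fix $x\in U$ and suppose that $\lambda^\top V(x,y)\ge0$ for all $y$. With $\tau=\rho(x_3,y_3)$, this reads $a_1(y_1)+a_2(y_2)\ge0$, where
$$a_j(t)=\lambda_j\tanh(x_j-t)+\lambda_3\tanh(\tau-t).$$
Each $a_j$ has opposite limits at $\pm\infty$, so $\inf a_j\le0$. Both functions must therefore be non-negative. In particular $\lambda_3(\tau-x_j)\ge0$ for $j=1,2$ and all attainable $\tau$. Since $x\in U$, the differences $\tau-x_j$ take both signs. Thus $\lambda_3=0$, and then $\lambda=0$. This proves (V1) and $\operatorname{int}(\mathsf A)=U$.

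The seven functions $1$, $V_m(x_m,\cdot)$, $V_m'(x_m,\cdot)$ are linearly independent. To see this, fix $y_3$ with $\tau\notin\{x_1,x_2\}$ and compare complex poles in $y_1$ and in $y_2$. So the convex set of all $(\bar V_m(x_m,F),\bar V'_m(x_m,F))_m$ has interior points in $\mathbb R^6$. By (V1), its fibre over $\bar V=0$ has interior points in $\mathbb R^3$, which gives (V4).

Now put $K_j(s,y)=\int_0^s\kappa(t)V_j(t,y)\,dt$ and
$$S(x,y)=\sum_{m=1}^3L_m(x_m,y)+K_1(x_1\vee x_3,y)+K_2(x_2\wedge x_3,y).\tag{1}$$
With $a=\bar V_1(s,F)$ and $b=\bar V_2(s,F)$, the last two terms have expectation
$$\int_0^\infty\kappa(s)\big[\mathbb 1\{s<x_1\vee x_3\}\,a+\mathbb 1\{s<x_2\wedge x_3\}\,b\big]\,ds.$$
The bracket always equals $0$, $a$ or $a+b$. For $x=T(F)$ it equals $a+b$ if $b<0$ and $a+b<0$, it equals $0$ if $a\ge0$ and $a+b\ge0$, and it equals $a$ otherwise. In each case this is $\min\{0,a,a+b\}$. Hence $S$ is strictly consistent.

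The score is smooth on $U\times\mathsf O$, because $U$ contains no point with $x_3=x_j\ge0$, $j\in\{1,2\}$. Conditions (F1) and (VS1) are clear, and $\mathsf A$ is connected because $T$ is continuous along mixtures. However, for $x_3>0$,
$$h_{33}(x)=\begin{cases}1+\kappa(x_3),&x_1<x_3<x_2,\\ 1,&x_2<x_3<x_1,\end{cases}$$
which contradicts part (i). Moreover, if $x_1,x_2'<1<s,s'<2<x_2,x_1'$, then
$$S(x_1,x_2,s,y)-S(x_1,x_2,s',y)-S(x_1',x_2',s,y)+S(x_1',x_2',s',y)=\int_{s'}^s\kappa(t)V_3(t,y)\,dt.\tag{2}$$
For a separable score the left side vanishes almost everywhere. So part (ii) fails as well.

The arguments of $K_1$ and $K_2$ in (1) are one step of the pool-adjacent-violators algorithm. The consistency proof uses the idea that an isotonic regression is optimal for all elementary scores simultaneously; see Jordan et al. (2022).

**2. Pooled quantiles.** Let $\mathsf O=[0,1]^d$, and let $\mathcal F$ be the class of distributions with a continuous, strictly positive density on $\mathsf O$. Take distinct pairs $(w_m,\alpha_m)$, $m=1,\dots,k$, of a probability vector $w_m\in\mathbb R^d$ and a level $\alpha_m\in(0,1)$. The *pooled quantile* $T_m(F)$ is the $\alpha_m$-quantile of the mixture $\sum_jw_{mj}F_j$ of the marginals of $F$. Examples are regional and national medians, or quantiles over several time windows. An identification function is
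$$V_m(s,y)=v_m(e(s,y)),\qquad v_m(q)=w_m^\top q-\alpha_m,\qquad e(s,y)=(\mathbb 1\{y_j\le s\})_{j}.$$

The hyperplanes $H_m=\{v_m=0\}$ cut $Q=(0,1)^d$ into open *chambers*. Let $R_0$ be the chamber on which all $v_m$ are positive. The other hyperplanes cut $H_m\cap Q$ into relatively open *walls*. A wall $W\subseteq H_m$ separates a chamber $W^-$, where $v_m<0$, from a chamber $W^+$.

The *path* of $F$ is $p(s)=(F_1(s),\dots,F_d(s))$. It crosses $H_m$ at time $T_m(F)$, so we also write $T(p)$. The set $\mathcal P$ of paths consists of all $C^1$ curves on $[0,1]$ from $0$ to $\mathbf 1=(1,\dots,1)$ with positive derivatives. It is open and convex in an affine space over
$$\mathcal E=\{\eta\in C^1([0,1];\mathbb R^d):\eta(0)=\eta(1)=0\}.$$
Every point of $Q$ lies on a path. We shall use two further facts.

(a) Paths can be reparametrized, so whether $x\in(0,1)^k$ belongs to $\mathsf A$ depends only on the ordering of its coordinates. The points of $\mathsf A$ with distinct coordinates form finitely many open convex *cells*, one for each attainable strict ordering.

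(b) Let $\zeta\in C_c^1(0,1)$ equal one on an open interval $I$. For almost every small $b\in\mathbb R^d$, the coordinates of $T(p+\zeta b)$ that lie in $I$ are distinct and avoid a given countable set. Indeed, the exceptional $b$ lie in the null sets $(H_l\cap H_m)-p(I)$, $l\neq m$, or in countably many hyperplanes.

If $x=T(p)$ and $x_m$ differs from the other coordinates, then $p(x_m)$ lies in a wall $W(x,m)$. This wall is determined by the signs of the differences $x_m-x_l$.

2.1. *All consistent scores.* Let $\mathcal K$ be the finite-dimensional cone of concave functions $f$ on $Q$ which agree with an affine function $f_R$ on each chamber $R$, with $f_{R_0}=0$. For a wall $W\subseteq H_m$,
$$f_{W^-}-f_{W^+}=c_W(f)\,v_m,\qquad c_W(f)\ge0,$$
and these coefficients determine $f$ linearly. For $x\in\mathsf A$ and $s\in(0,1)$, let $R(x,s)$ be the chamber on which $v_m<0$ exactly when $s<x_m$. A path with $T(p)=x$ lies in it just after time $s$. Define the elementary score
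$$E_{s,f}(x,y)=f_{R(x,s)}(e(s,y)).$$
Fix $z\in\mathsf A$. For a locally finite measure $\gamma$ on $(0,1)$ and a bounded measurable family $(f_s)$ in $\mathcal K$, put
$$S^*(x,y)=\int\big(E_{s,f_s}(x,y)-E_{s,f_s}(z,y)\big)\,d\gamma(s).\tag{3}$$
Call $x$ *regular* if none of its coordinates is an atom of $\gamma$.

PROPOSITION 2. *Every score (3) is consistent for the vector $T$ of pooled quantiles. Conversely, if $S$ is consistent, there are a score (3) and an integrable function $a$ such that, for every regular $x\in\mathsf A$, we have $S(x,y)=S^*(x,y)+a(y)$ for almost all $y$.*

No smoothness of $S$ is assumed. The choice $f=v_m\wedge0$ gives $\mathbb 1\{s<x_m\}V_m(s,y)$, which is the elementary quantile score of Ehm et al. (2016) up to a function of $y$. For fixed $s$, the construction is the usual passage from a piecewise affine concave function to a score for a finite-valued functional (Lambert and Shoham, 2009).

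The proof first attaches a mixing measure to each wall. It then shows that $S$ is separable on each cell, and finally that the wall measures fit together to members of $\mathcal K$.

PROOF. By concavity, $\bar E_{s,f}(x,F)=f_{R(x,s)}(p(s))\ge f(p(s))$, with equality for $x=T(F)$. This proves the first assertion. Now let $S$ be consistent. We may assume that $S(z,\cdot)=0$.

*Step 1: three general facts.* Put $\Phi(F)=\bar S(T(F),F)$ and $F_\lambda=(1-\lambda)F+\lambda F'$. The function $\lambda\mapsto\Phi(F_\lambda)$ is concave on a neighbourhood of $[0,1]$ and has supergradient $\bar S(T(F_\lambda),F'-F)$. This gives the envelope formula
$$\Phi(F')-\Phi(F)=\int_0^1\bar S(T(F_\lambda),F'-F)\,d\lambda.\tag{4}$$

Let $x=T(F)$ and $x'=T(F')$. Let $\nu$ be a signed measure with continuous density and mass zero, and let $\eta\in\mathcal E$ be its vector of marginal distribution functions. Suppose that, for each $m$, the function $w_m^\top\eta$ vanishes on the closed interval between $x_m$ and $x'_m$. Scale $\nu$ so that $F+\nu,F'+\nu\in\mathcal F$. Since $T_m(F_\lambda)$ lies in that interval, $T(F_\lambda+\nu)=T(F_\lambda)$. By (4), $\Phi(F'+\nu)-\Phi(F')=\Phi(F+\nu)-\Phi(F)$, that is, $\bar S(x',\nu)=\bar S(x,\nu)$.

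Taking $x'=z$ and $\eta=0$ shows that $\bar S(x,F)$ depends only on the path of $F$. We write $\bar S(x,p)$ and $\Phi(p)$, and denote by $\Lambda_x$ the linear part of the affine function $\bar S(x,\cdot)$. Every $\eta\in\mathcal E$ arises from the density $\sum_j\eta_j'(y_j)$. Therefore
$$\Lambda_x(\eta)=\Lambda_{x'}(\eta)\quad\text{if each }w_m^\top\eta\text{ vanishes on }[x_m\wedge x'_m,\,x_m\vee x'_m].\tag{5}$$

Next, let $S^*$ be any score (3), with minimal expected score $\Phi^*$, and let $x=T(p)$ be regular. Then
$$\bar S^*(x,p+\varepsilon\eta)-\Phi^*(p+\varepsilon\eta)=\int\big((f_s)_{R(x,s)}-f_s\big)\big(p(s)+\varepsilon\eta(s)\big)\,d\gamma(s)=o(\varepsilon).$$
Indeed, the integrand is uniformly $O(\varepsilon)$, and it vanishes unless $s$ lies between $x_m$ and $T_m(p+\varepsilon\eta)$ for some $m$. So $\bar S^*(x,\cdot)$ is the only affine function touching $\Phi^*$ from above at $p$. Consequently, for regular $x=T(p)$,
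$$\text{if }\Phi-\Phi^*\text{ equals an affine function }\ell\text{ near }p,\text{ then }\bar S(x,\cdot)-\bar S^*(x,\cdot)=\ell.\tag{6}$$

*Step 2: a measure for each wall.* Fix a wall $W\subseteq H_m$. Take an open interval $I$, a compact interval $J$ with $I\subset J\subset(0,1)$, and $\theta\in\mathcal E$ equal to $\mathbf 1$ on $I$ and to zero outside $J$. By (a), there are $x\in\mathsf A$ with $x_m\in I$, all other coordinates outside $J$, and $W(x,m)=W$. Let $x[s]$ be $x$ with $x_m$ replaced by $s\in I$, and put $G_x(s)=\Lambda_{x[s]}(\theta)$. We claim that $G_x$ is increasing, and that $G_x=G_{x'}$ almost everywhere for any two such points.

Fix $s_0\in I$ and paths $p,q$ with $T(p)=x[s_0]$ and $T(q)=x'[s_0]$. For $\beta=1,2$, reparametrize them inside $I$ to obtain paths $p_\beta,q_\beta$ with
$$v_m(p_\beta(s))=v_m(q_\beta(s))=\beta(s-s_0)\quad\text{near }s_0.$$
For small $c$ let
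$$x(\lambda,c)=T\big((1-\lambda)p_\beta+\lambda q_\beta-c\beta\theta\big).$$
Its $m$th coordinate is $s_0+c$. The others lie outside $J$ and depend on $\lambda$ only. In particular $x(\lambda,c)$ does not depend on $\beta$. Since $-\beta G_x(s_0+c)$ is a supergradient of the concave function $c\mapsto\Phi(p_\beta-c\beta\theta)$, the function $G_x$ is increasing near $s_0$. Applying (4) to the four sides of the parameter rectangle gives
$$\beta\int_{s_0}^{s_0+c}(G_x-G_{x'})(s)\,ds=\int_0^1\big(\Lambda_{x(\lambda,c)}-\Lambda_{x(\lambda,0)}\big)(q_\beta-p_\beta)\,d\lambda.$$
By (5) with $\eta=(q_2-p_2)-(q_1-p_1)$, the right side is the same for $\beta=1$ and $\beta=2$. Both sides therefore vanish, and the claim follows.

Thus all $G_x$ have the same Stieltjes measure on $I$, and they agree off its atoms. To compare two choices $(I,J,\theta)$ and $(I',J',\theta')$ with overlapping intervals, place the other coordinates of $x$ outside $J\cup J'$ and apply (5) to $\theta-\theta'$. The two measures agree on $I\cap I'$. We obtain a locally finite measure $\gamma_W$ on $(0,1)$. Put $\gamma=\sum_W\gamma_W$ and $c_W=d\gamma_W/d\gamma\in[0,1]$.

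*Step 3: the score on a cell.* Let $C$ be a cell, and let $W_m=W(x,m)$ for $x\in C$. The separable score
$$S^C(x,y)=\sum_m\int\big(\mathbb 1\{s<x_m\}-\mathbb 1\{s<z_m\}\big)V_m(s,y)\,d\gamma_{W_m}(s)$$
is of the form (3). Define $\Phi^C$ and $\Lambda^C$ accordingly. We claim that $\bar S(x,\cdot)-\bar S^C(x,\cdot)$ is the same for all regular $x\in C$.

Let $x=T(p)$ be any point of $C$. Choose $(I_m,J_m,\theta_m)$ as in Step 2, with $x_m\in I_m$ and the $J_m$ disjoint. By Step 2, $(\Lambda_{x'}-\Lambda^C_{x'})(\theta_m)$ equals a constant $b_m$ for all $x'\in\prod_lI_l$ such that $x_m'$ is not an atom. Near $p$, the coordinate $T_m$ is strictly monotone in the direction $\theta_m$, so it meets atoms at only countably many parameter values. Hence (4) shows that $D=\Phi-\Phi^C$ satisfies
$$D\Big(q+\sum_mt_m\theta_m\Big)=D(q)+\sum_mb_mt_m$$
for $q$ near $p$ and small $t$. Choose $t_m=-v_m(q(x_m))$. Then $T(q+\sum_mt_m\theta_m)=x$, so
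$$D(q)=(\bar S-\bar S^C)\Big(x,\,q+\sum_mt_m\theta_m\Big)-\sum_mb_mt_m,$$
which is affine in $q$. The paths $p+\sum_mt_m\theta_m$ realize all points near $x$. By (6), $\bar S(x',\cdot)-\bar S^C(x',\cdot)$ is the same for all regular $x'$ near $x$. The claim follows, since $C$ is connected and regular points are dense.

*Step 4: construction of $f_s$.* Let $\eta\in\mathcal E$ be supported in a compact interval $J\subset(0,1)$, and let $R$ be a chamber. By (a), some $x\in\mathsf A$ has no coordinate in $J$ and satisfies $R(x,s)=R$ on $J$. By (5), $\Lambda_R(\eta):=\Lambda_x(\eta)$ does not depend on this choice.

By (b), every wall $W\subseteq H_m$ is the wall $W_m$ of some cell. Within that cell, move $x_m$ across $J$ between two regular points, keeping the other coordinates fixed. Step 3 gives
$$\Lambda_{W^-}(\eta)-\Lambda_{W^+}(\eta)=\int c_W(s)\,w_m^\top\eta(s)\,d\gamma(s).$$
Since $\eta$ is arbitrary, for $\gamma$-almost all $s$ the signed sum of the vectors $c_W(s)w_m$ vanishes along every closed sequence of adjacent chambers. Set all $c_W(s)=0$ on the exceptional set. For each $s$ there are then vectors $g_R$ with $g_{R_0}=0$ and $g_{W^-}-g_{W^+}=c_W(s)w_m$.

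The piecewise constant field $g$ has only normal jumps, so its distributional curl vanishes. As $Q$ is convex, $g$ is the gradient of a Lipschitz function $f_s$ vanishing on $R_0$. Its slope decreases at each wall crossed by a generic segment, so $f_s\in\mathcal K$, with $c_W(f_s)=c_W(s)$. The family $(f_s)$ is bounded and measurable. Let $S^*$ be its score (3).

*Step 5: comparison of the cells.* For $x\in C$, following a path with $T(p)=x$ from $R(x,s)$ to $R_0$ gives
$$(f_s)_{R(x,s)}=\sum_m\mathbb 1\{s<x_m\}\,c_{W_m}(s)\,v_m.$$
So $S^*-S^C$ does not depend on $x\in C$. By Step 3, $\bar S(x,\cdot)-\bar S^*(x,\cdot)$ equals one affine function $\ell_C$ for all regular $x\in C$.

If $\eta$ vanishes near $0$, every cell contains a regular point with all coordinates in that neighbourhood. By (5), applied to $S$ and to $S^*$, the linear parts of all $\ell_C$ agree at $\eta$. The same holds if $\eta$ vanishes near $1$, and these two kinds of functions span $\mathcal E$. Thus the $\ell_C$ differ only by constants.

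Fix a cell $C$ and two paths $p,q$. Consider the paths $(1-\lambda)p+\lambda q+\zeta b$ with $\lambda\in[0,1]$ and $b$ small, where $\zeta$ is as in (b) and $I$ contains all coordinates of $T(p)$ and $T(q)$. On this connected finite-dimensional set, $\Phi-\Phi^*-\ell_C$ is continuous by concavity of $\Phi$ and $\Phi^*$. By (b), it takes finitely many values on a dense subset, so it is constant. Therefore $\Phi-\Phi^*$ is affine on $\mathcal P$.

By (6), $\bar S(x,F)-\bar S^*(x,F)$ is the same for all regular $x\in\mathsf A$. This finishes the proof, because integrals against positive continuous densities determine an integrable function almost everywhere. $\square$

2.2. *A necessary and sufficient condition for separability.*

PROPOSITION 3. *All consistent scores for a vector of pooled quantiles are separable if and only if no three of the hyperplanes $H_m$ have an intersection of codimension two that meets $Q$. If such a triple exists, there is a non-separable strictly consistent score.*

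PROOF. Suppose that there is no such triple, and let $f\in\mathcal K$. Two adjacent walls $W,W'$ of $H_m$ are then separated by exactly one other hyperplane $H_l$. Going round the four surrounding chambers shows that $(c_W(f)-c_{W'}(f))v_m$ is a multiple of $v_l$, hence zero. So all walls of $H_m$ have the same coefficient $c_m$, and $f=\sum_mc_m(v_m\wedge0)$. Every score (3) is therefore separable, and Proposition 2 applies.

Now suppose that a triple exists. Since the $w_m$ are probability vectors, we can label it so that $v_3=\beta v_1+(1-\beta)v_2$ with $0<\beta<1$. Then $f=\min\{0,\beta v_1,v_3\}$ belongs to $\mathcal K$. Its coefficient on a wall of $H_3$ is $1$ if $v_1>0$ there, and $0$ if $v_1<0$. Walls of both kinds exist.

Take Lebesgue measure and $f_s=f+\sum_m(v_m\wedge0)$ in (3). The score is strictly consistent. Its increments in $x_3$ are integrals of $2V_3$ on one cell and of $V_3$ on another. A four-term difference as in (2) shows that it is not separable. $\square$

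The condition is easy to check in examples.

- Any collection of quantiles of the marginals has only separable consistent scores. For $d=1$ this confirms the conclusion of Fissler and Ziegel (2016) for vectors of quantiles, on our class $\mathcal F$ and without smoothness.
- The medians of two marginals together with the median of their equal mixture have non-separable strictly consistent scores.
- The medians of three or more marginals together with the median of their equal mixture have only separable consistent scores.

The geometric part of the argument has a counterpart in Padrol et al. (2021, Theorem 2.5), who show that the deformations of a graphical zonotope are spanned by the simplices on the cliques of the graph. Summands other than segments thus require triangles.

**3. The order of interaction.**

PROPOSITION 4. *In the setting of Section 2, every consistent score for $k$ pooled quantiles has order of interaction at most $r(k)$, whatever the dimension $d$, the weights and the levels. For every $k\ge3$, equality holds for some strictly consistent score for $k$ pooled medians.*

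By Proposition 2, the upper bound amounts to writing $R\mapsto f_R$ as a polynomial of low degree in the indicators of the half-spaces. For an arbitrary function on the chambers the degree can be $k$. Continuity of $f$ lowers it to $r(k)$, because an interaction of order $n$ then needs $n(n+1)/2$ hyperplanes through one flat.

3.1. *The upper bound.* Consider any finite set $\mathcal A$ of hyperplanes cutting an open convex set. Let $\chi_H$ be the indicator of one side of $H$. A *step function* for $\mathcal A$ is a vector-valued function that is constant on chambers. Its *degree* is the least degree of a polynomial in the $\chi_H$ representing it.

The jump of a step function across a hyperplane $X_1$ is a step function for the arrangement induced on $X_1$. It is zero if $X_1\notin\mathcal A$. Iterating along a flag $X_1\supset\dots\supset X_n$ of affine subspaces with $\operatorname{codim}X_i=i$ defines an *$n$-fold jump*, up to sign. Each jump lowers the degree, so all $n$-fold jumps of a function of degree less than $n$ vanish. This filtration and its description by flags are due to Varchenko and Gelfand (1987). We need the following version of their result.

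LEMMA 1. *Let $n\ge1$ and $\mathcal B\subseteq\mathcal A$. If all $n$-fold jumps of $g$ with $X_1\in\mathcal B$ vanish, then $g$ is the sum of a function of degree less than $n$ and a step function for $\mathcal A\setminus\mathcal B$. In particular, if $\mathcal B=\mathcal A$, then $g$ has degree less than $n$.*

PROOF. A step function with no jump across $H$ is a step function for $\mathcal A\setminus\{H\}$. This settles $n=1$.

For $n\ge2$, use induction on $n$ and then on $|\mathcal B|$. Let $H\in\mathcal B$. By the case $n-1$, the jump of $g$ across $H$ has degree at most $n-2$. It is therefore the restriction to $H$ of a polynomial $P$ of degree at most $n-2$ in the other indicators. The function $g-\chi_HP$ has no jump across $H$, and it has the same $n$-fold jumps as $g$. Apply the induction hypothesis to it, with $\mathcal A\setminus\{H\}$ and $\mathcal B\setminus\{H\}$. $\square$

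Koutschan et al. (2024) use iterated jumps of the gradient to study how many arguments are needed to write a piecewise linear function as a linear combination of maxima. The next lemma uses them to count hyperplanes.

LEMMA 2. *Let $f$ be continuous and affine on each chamber, and put $g(R)=f_R$. If $g$ has a non-zero $n$-fold jump along $X_1\supset\dots\supset X_n$, then at least $n(n+1)/2$ members of $\mathcal A$ contain $X_n$.*

PROOF. The case $n=1$ is clear. Let $n\ge2$. By induction, at least $n(n-1)/2$ hyperplanes contain $X_{n-1}$. Restrict to a small ball around a generic point of $X_n$ at which the jump is non-zero. We may then assume that all hyperplanes contain $X_n$. Let $\mathcal B$ consist of those not containing $X_{n-1}$. It suffices to show that $|\mathcal B|\ge n$, so suppose that $|\mathcal B|\le n-1$.

Choose a vector $u$ parallel to $X_{n-1}$ but not to $X_n$. It is parallel to all hyperplanes outside $\mathcal B$ and to none in $\mathcal B$. By continuity of $f$, the jump of $g$ across $H=\{v_H=0\}$ is $c_Hv_H$, for a scalar step function $c_H$ on $H$. The jump of $\partial_uf$ is therefore $c_H\,\partial_uv_H$.

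It follows that $\partial_uf$ jumps only across members of $\mathcal B$, so its degree is at most $|\mathcal B|\le n-1$. For $H\in\mathcal B$ we have $\partial_uv_H\ne0$, so $c_H$ has degree at most $n-2$. Hence all $n$-fold jumps of $g$ starting in $\mathcal B$ vanish.

By Lemma 1, $g$ is the sum of a function of degree less than $n$ and a step function for hyperplanes containing $X_{n-1}$. The $(n-1)$-fold jump of the latter along the given flag is constant on $X_{n-1}$. So both summands have $n$-fold jump zero along this flag, a contradiction. $\square$

Apply the lemmas to $H_1,\dots,H_k$ with $n=r(k)+1$. Since $n(n+1)/2>k$, every $f\in\mathcal K$ satisfies
$$f_{R(x,s)}=\sum_{|I|\le r(k)}\ \prod_{m\in I}\mathbb 1\{s<x_m\}\ \ell_I(f)\tag{7}$$
for some affine functions $\ell_I(f)$. Using a basis of the span of $\mathcal K$, we can choose these linearly in $f$. Inserting (7) in (3) proves the upper bound in Proposition 4.

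3.2. *An example attaining the bound.* First let $k=d(d+1)/2$ with $d\ge2$. For $0\le i<j\le d$, let $T_{ij}$ be the median of the equal mixture of $F_{i+1},\dots,F_j$. These are the medians over all time windows in $d$ periods. Put $\xi_0=0$ and $\xi_j(q)=\sum_{l\le j}(q_l-\tfrac12)$. Then $v_{ij}=(\xi_j-\xi_i)/(j-i)$, and $f=\min_j\xi_j$ belongs to $\mathcal K$. With $\omega(s)=\kappa(s-\tfrac12)$, the score
$$S(x,y)=\sum_m\int_0^{x_m}V_m(s,y)\,ds+\int_{1/2}^1\omega(s)E_{s,f}(x,y)\,ds\tag{8}$$
is strictly consistent.

Let $\sigma\colon\mathbb R\to(\tfrac12,1)$ be an increasing bijection. For $\varepsilon\in\{-1,1\}^d$ define
$$x^\varepsilon_{ij}=\sigma\big(\varepsilon_j(j+i/d)\big).$$
To see that $x^\varepsilon\in\mathsf A$, choose lines $\psi_j(t)=jt+b_j$ successively, starting with $\psi_0=0$. For suitable $b_j$, the line $\psi_j$ meets the earlier lines to the right of all their mutual crossings if $\varepsilon_j=1$, and to the left if $\varepsilon_j=-1$. It meets them in the order $0,\dots,j-1$ in the first case and in the reverse order in the second. So the crossing times are ordered like the coordinates of $x^\varepsilon$.

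For small $\delta>0$, the curve with coordinates $\tfrac12+\delta(\psi_j-\psi_{j-1})$ is increasing and stays in $Q$ on an interval containing all crossings. After reparametrization it extends to a path. Along this curve $\xi_j=\delta\psi_j$, so $x^\varepsilon\in\mathsf A$ by (a).

Consider the alternating sum
$$\Delta(y)=\sum_\varepsilon\varepsilon_1\cdots\varepsilon_d\,S(x^\varepsilon,y).$$
Each coordinate of $x^\varepsilon$ depends on only one sign. Hence every function of fewer than $d$ coordinates, and in particular the first term of (8), contributes zero.

Only $x_{01}^\varepsilon$ depends on $\varepsilon_1$; call its two values $a<b$. The elementary scores with $s\notin[a,b)$ therefore cancel. For $s\in[a,b)$, we have $s<x_{ij}^\varepsilon$ exactly when $\varepsilon_j=1$. Thus $f_{R(x^\varepsilon,s)}=\xi_j$, where $j$ is the largest index with $\varepsilon_j=1$, or $j=0$ if there is none. This depends on $\varepsilon_1$ only when $\varepsilon_2=\dots=\varepsilon_d=-1$. Consequently
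$$\Delta(y)=(-1)^{d-1}\int_a^b\omega(s)\big(\mathbb 1\{y_1\le s\}-\tfrac12\big)\,ds\ne0\qquad\text{for }y_1<\tfrac12.\tag{9}$$

The computation remains valid when the two values of each coordinate are perturbed independently by small amounts. Each $x^\varepsilon$ is a coordinate projection of these $2k$ parameters. So for almost all parameters and $y$, all points $(x^\varepsilon,y)$ avoid any given null set. By (9), the order of $S$ is at least $d$.

For general $k\ge3$, take $d=r(k)$ and append the medians of $k-d(d+1)/2$ further marginals. The new coordinates range freely over $(0,1)$. Give them values in $(\tfrac12,1)$ that do not depend on $\varepsilon$, and perturb these as well. The same argument applies, which completes the proof of Proposition 4. $\square$

3.3. *Passing to a star domain.* It remains to modify this example so that it satisfies the conditions of Section 1. We remove the relations between the components below the level $1/2$ and keep them above it.

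PROOF OF PROPOSITION 1. Let $T$, $\mathcal F$, $\mathsf A$ and $f$ be as in Subsection 3.2. Let $(\varphi_u)_{u\in\mathbb R}$ be the flow of a smooth vector field on $[0,1]$ which is positive on $(0,\tfrac12)$ and zero elsewhere. On $\mathsf O\times\mathbb R^k$, let $\tilde{\mathcal F}$ consist of the finite mixtures of distributions $F\otimes\delta_u$ with $F\in\mathcal F$ and $u\in\mathbb R^k$. Put
$$\tilde V_m(s,y,u)=V_m(\varphi_{u_m}(s),y).$$
These functions are bounded. Their expectations are $C^1$ in $s$ with positive derivative, and their zeros define a functional $\tilde T$ with elicitable components. Conditions (V3) and (F1) hold. The range $\tilde{\mathsf A}$ is connected, since $\tilde T$ is continuous along mixtures.

Write $x\sim x'$ if, for each $m$, either $x_m=x_m'$ or both lie in $(0,\tfrac12)$. We have $\tilde V_m=V_m$ for $s\ge\tfrac12$, and the flow is transitive on $(0,\tfrac12)$. Hence
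$$\tilde{\mathsf A}=\{x:x\sim x'\text{ for some }x'\in\mathsf A\}.$$
Let $U$ be the set of $x\in\tilde{\mathsf A}$ such that the family $(w_m:x_m=s)$ is linearly independent for every $s\ge\tfrac12$. We show that $U=\operatorname{int}(\tilde{\mathsf A})$.

Let $x\in U$. By (b), applied inside $(0,\tfrac12)$, there is $F\in\mathcal F$ such that $x'=T(F)\sim x$ has no ties below $\tfrac12$. The $2k$ functionals $w_m^\top\eta(x_m')$ and $w_m^\top\eta'(x_m')$ are then linearly independent on $\mathcal E$. Choose $u$ with $\tilde T(F\otimes\delta_u)=x$. Perturbing $F$ moves the expected identification functions and their derivatives at $x$ over a neighbourhood in $\mathbb R^{2k}$. This gives (V1) and (V4) at $x$. By continuity (V1) persists at nearby points, so $x\in\operatorname{int}(\tilde{\mathsf A})$.

If instead $x\in\tilde{\mathsf A}\setminus U$, there is a non-trivial relation $\sum_m\lambda_mv_m=0$ among the indices with $x_m=s$, for some $s\ge\tfrac12$. Here we use that these $v_m$ have a common zero. Move each such $x_m$ to $s-\delta\operatorname{sgn}\lambda_m$, with $\delta>0$ small. A distribution with this functional value would give the zero function $\sum_m\lambda_m\tilde V_m(s,\cdot)$ a positive expectation. Thus $x\notin\operatorname{int}(\tilde{\mathsf A})$.

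For $0<\lambda\le1$, apply $t\mapsto\tfrac14+\lambda(t-\tfrac14)$ to all coordinates. This map preserves orderings and sends $(0,\tfrac12)$ into itself, so it maps $U$ into $U$. Since $(\tfrac14,\dots,\tfrac14)\in U$, the set $U$ is a star domain.

Define $\tilde S$ by (8), with $\tilde V_m$ in the first term. The second term depends only on the equivalence class of $x$, so $\tilde S$ is well defined and strictly consistent. It is continuous in $(y,u)$, and $\tilde V(x,\cdot)$ is continuous unless some $\varphi_{u_m}(x_m)$ equals some $y_j$. This gives (VS1).

To verify (S2), let $x\in U$ and $T(p)\sim x$. For each $s\ge\tfrac12$, the hyperplanes through $p(s)$ have independent normals. By the first part of the proof of Proposition 3, near $p(s)$ the function $f$ is affine plus a combination of the corresponding $v_m\wedge0$. So, for $x''$ near $x$, the second term of (8) equals a function of $y$ plus
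$$\sum_mc_m\int_{1/2}^{x''_m}\omega(s)V_m(s,y)\,ds$$
with constants $c_m$. Its expectation is $C^2$, as is that of the first term.

Finally, the order of $\tilde S$ is at most $r(k)$ by (7). It is at least $r(k)$ by (9), which is unchanged because the test points lie in $(\tfrac12,1)^k$. $\square$

**4. Remarks on Proposition 4.2.** The local part of the argument of Fissler and Ziegel is not affected by these examples. Symmetry of the Hessian of $\bar S(\cdot,F)$ at $T(F)$ gives $h_{lm}\bar V_m'=h_{ml}\bar V_l'$, so $h$ is diagonal by (V4). Equality of mixed derivatives and (V1) then give $\partial_lh_{mm}=0$ for $l\ne m$. This makes $h_{mm}$ constant on each *connected component* of the section $\{x\in\operatorname{int}(\mathsf A):x_m=s\}$. A star domain can have disconnected sections, and this is the gap.

The identity $h_{mm}(x)=g_m(x_m)$ therefore holds if all these sections are connected, for instance if $\operatorname{int}(\mathsf A)$ is convex. For $k=2$ they are always connected. Indeed, if $T(F)=(s,a)$, $T(F')=(s,b)$ and $a<c<b$, then some mixture of $F$ and $F'$ has $\bar V=0$ at $(s,c)$. The same applies at nearby points, so the sections of $\operatorname{int}(\mathsf A)$ are intervals. The gap thus first appears in dimension three.

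The claim in Fissler and Ziegel (2019, Section 3) that $g_m>0$ almost everywhere also has to be weakened. Let $g\ge0$ be smooth and vanish exactly on a Cantor set of positive measure. In the setting of Subsection 1.1, the smooth separable score $\sum_m\int_0^{x_m}g(s)V_m(s,y)\,ds$ is strictly consistent and has $g_m=g$.

Our upper bound is proved only for pooled quantiles. We do not know whether other functionals satisfying the conditions of Section 1 admit scores of order greater than $r(k)$.

## References

Ehm, W., Gneiting, T., Jordan, A. and Krüger, F. (2016). Of quantiles and expectiles: consistent scoring functions, Choquet representations and forecast rankings. *J. R. Stat. Soc. Ser. B* **78** 505–562.

Fissler, T. and Ziegel, J. F. (2016). Higher order elicitability and Osband's principle. *Ann. Statist.* **44** 1680–1707.

Fissler, T. and Ziegel, J. F. (2019). Supplement to "Erratum: Higher order elicitability and Osband's principle". arXiv:1901.08826.

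Frongillo, R. and Kash, I. A. (2015). Vector-valued property elicitation. *Proc. Mach. Learn. Res.* **40** 710–727.

Jordan, A. I., Mühlemann, A. and Ziegel, J. F. (2022). Characterizing the optimal solutions to the isotonic regression problem for identifiable functionals. *Ann. Inst. Statist. Math.* **74** 489–514.

Koutschan, C., Ponomarchuk, A. and Schicho, J. (2024). Representing piecewise-linear functions by functions with minimal arity. arXiv:2406.02421.

Lambert, N. and Shoham, Y. (2009). Eliciting truthful answers to multiple-choice questions. In *Proceedings of the 10th ACM Conference on Electronic Commerce* 109–118.

Padrol, A., Pilaud, V. and Poullot, G. (2021). Deformed graphical zonotopes. arXiv:2111.12422.

Varchenko, A. N. and Gelfand, I. M. (1987). Heaviside functions of a configuration of hyperplanes. *Funct. Anal. Appl.* **21** 255–270.
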